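# The Number of Outliers Needed to Break Down Sliced Inverse Regression with Known and Estimated Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genschel (2017) defined a finite sample breakdown point for sliced inverse regression (SIR) and gave upper bounds for it. We prove lower bounds and matching constructions, including for the case left open there, in which both the regressor covariance $\Sigma$ and the dimension $K$ of the target $\mathcal B\subset\mathbb R^p$ are estimated. For known $K$, under an explicit condition on eigenvalues, leverages and slice sizes, breakdown takes exactly $\min\{K,p-K\}$ outliers (for almost every design if $\Sigma$ is estimated). For $K$ chosen by Li's sequential test, we consider large samples with root-$n$ consistent moments and a fixed number $H\ge\max\{K,p-K\}+2$ of slices. With known moments, breakdown takes exactly $H$ outliers if no population slice mean equals the overall mean, which corrects a published bound. With estimated moments and conventional or smaller test levels, it takes exactly $K$ outliers if $\mathcal B+\Sigma\mathcal B=\mathbb R^p$. Otherwise the number is asymptotic to $2\log(1/\alpha)/\gamma$ when the level $\alpha$ tends to zero subexponentially, with a constant $\gamma$ that we identify. We also characterize the contaminated eigenvalues under an estimated covariance.

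*AMS (2000) subject classification.* Primary 62G35; Secondary 62H25.
*Keywords and phrases.* Breakdown point, Dimension test, Interlacing, Maximum bias, Sliced inverse regression.

## 1 Introduction

Regression on many variables often begins by replacing the regressors $\mathbb X\in\mathbb R^p$ with a few linear combinations. Sliced inverse regression (Li, 1991) estimates the subspace $\mathcal B$ of their coefficient vectors, and usually also its dimension $K$. Since every later step uses this estimate, it is natural to ask how many bad observations can make it as wrong as possible.

Gather et al. (2002) showed for $K=1$ that a suitably placed outlier ruins SIR, and the influence functions of Prendergast (2005) describe how the effect depends on direction. The work closest to ours is Genschel (2017). She found that harmful outliers are orthogonal to $\mathcal B$, after standardization, when $\Sigma=\mathrm{Cov}(\mathbb X)$ is known, and lie in $\mathcal B$ when $\Sigma$ is estimated. She defined a breakdown point through a metric on subspaces. Her Corollary 4.1 bounds it by $\min\{K,p-K\}/n$ for known $\Sigma$, and her Corollary 4.2 bounds it by $K/n$ for unknown $\Sigma$ and known $K$. The latter requires a side condition on the data, under which her Theorem 4(a) uses only $\min\{K,p-K\}$ outliers. Her paper has no lower bounds, and we know of no later ones. It gives no bound when both $\Sigma$ and $K$ are estimated, because the contaminated eigenvalues could not be controlled.

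For principal subspaces, Han et al. (2024, 2025) define breakdown through principal angles and prove lower bounds for normalized and winsorized estimators, where each observation has a bounded contribution. Breakdown of test decisions is studied by Zhang (1996) and Ke and Avella Medina (2026). In SIR the observations are unbounded, a changed response can alter every slice, and the outliers must steer a subspace and a sequence of tests together.

Table 1 summarizes our results for the breakdown number $k^*$, which is $n$ times the breakdown point. The first column is a finite sample result under condition (3) below, for almost every design when $\Sigma$ is estimated. The second column concerns large samples under Conditions (C) and (L) of Section 4.1.

**Table 1.** The breakdown number of SIR with $H$ slices and test level $\alpha$.

| | $K$ known | $K$ estimated |
|---|---|---|
| $\mu,\Sigma$ known | $\min\{K,p-K\}$ | $H$, if every population slice mean differs from $\mu=\mathrm E\,\mathbb X$ |
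| $\mu,\Sigma$ estimated | $\min\{K,p-K\}$ | $K$, if $\mathcal B+\Sigma\mathcal B=\mathbb R^p$; otherwise $\sim2\log(1/\alpha)/\gamma$ as $\alpha\to0$ |

The first column shows that Genschel's constructions are optimal, even against replacements that also change responses. The upper right entry shows that her Corollary 4.1 fails for an estimated dimension at a prescribed level. The lower right entry treats the open case and is our main result.

We use three known ideas. SIR is a canonical correlation analysis of the regressors and the slice indicators (Chen and Li, 1998; Fung et al., 2002). An outlier can be represented by a dummy variable, as in the mean shift model (Cook and Weisberg, 1982). Finally, interlacing characterizes the spectra of compressions (Fan and Pall, 1957).

Section 2 describes SIR and the contamination model. Section 3 gives finite sample results on contaminated subspaces and eigenvalues, and Section 4 derives the breakdown points. Section 5 revisits two examples, Section 6 concludes, and Section 7 contains the proofs.

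## 2 SIR and Data Contamination

### 2.1 Background of SIR

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, have distinct responses, and let $X$ be the $n\times p$ regressor matrix. The observations are ordered by response and cut into $H$ slices of prescribed sizes $n_1,\dots,n_H$. Put $\hat\pi_h=n_h/n$ and $n_0=\min_hn_h$. Let $Z$ be the $n\times H$ matrix with $Z_{ih}=n_h^{-1/2}$ if observation $i$ is in slice $h$, and $Z_{ih}=0$ otherwise. Let $J=I_n-\mathbf 1\mathbf 1^\top/n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $e_i$ for coordinate vectors, and $P_{\mathcal L}$ for the orthogonal projection onto $\mathcal L$.

The standardized data are
$$\Xi=n^{-1/2}(X-\mathbf 1\mu^\top)\Sigma^{-1/2}\qquad\text{or}\qquad\Xi=n^{-1/2}JX\hat\Sigma^{-1/2},$$
according as $(\mu,\Sigma)$ is known or estimated, where $\hat\Sigma=X^\top JX/n$ is assumed invertible. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Xi^\top ZZ^\top\Xi$. The estimated directions are its eigenvectors multiplied by $\Sigma^{-1/2}$ or $\hat\Sigma^{-1/2}$, and $\hat{\mathcal B}_d$ is the span of the first $d$. Ties may be resolved by any rule.

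For known $K$ the estimate is $\hat{\mathcal B}=\hat{\mathcal B}_K$. Otherwise $\hat{\mathcal B}=\hat{\mathcal B}_{\hat K}$, where, following Li (1991),
$$\hat K=\min\Big\{d\ge0:\ n\sum_{j>d}\lambda_j\le c_d\Big\}.\tag{1}$$
For $d<\min\{p,H-1\}$, $c_d$ is the upper $\alpha$ quantile of $\chi^2_{(p-d)(H-d-1)}$. For larger $d$ we set $c_d=0$. Thus $c_0\ge c_1\ge\cdots$. Throughout,
$$1\le K<p,\qquad q=p-K,\qquad m=\min\{K,q\}.$$

### 2.2 Data Contamination

A *$k$-contamination* replaces the pairs $(\mathbf x_i,y_i)$, for $i$ in a set $I$ of size $k$, by arbitrary pairs. The data are then sliced again with the same slice sizes. Primes mark quantities computed from the contaminated sample. When the covariance is estimated, we admit only samples with invertible $\hat\Sigma'$.

Let $\ell_k$ be the sum of the $kH$ largest squared row norms (leverages) of $\Xi$. Let $\kappa$ be the condition number of $\Sigma$ or $\hat\Sigma$, whichever SIR uses. For $\lambda_K>0$ put
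$$\eta_k=\frac{\sqrt{\lambda_{K+1}}+\sqrt{\ell_k}+\sqrt{k/n_0}}{\sqrt{\lambda_K}}.\tag{2}$$
Our finite sample bounds on subspaces assume
$$\lambda_K>0,\qquad 2kH\le n_0,\qquad 4\kappa\eta_k<1.\tag{3}$$
This condition involves only the clean sample. If it holds for $k$, it holds for all smaller $k$.

## 3 Main Results on Data Contamination and Subspace Estimation

### 3.1 Results for Known Regressor Covariance

Our first result says that each outlier can destroy one direction and has little effect beyond that.

**Theorem 1.** *Let $\mu$ and $\Sigma$ be known, let $1\le k\le m$, and assume (3).*

*(a) For every $k$-contamination, at most $k$ of the principal angles $\theta$ between $\hat{\mathcal B}_K$ and $\hat{\mathcal B}'_K$ satisfy $\sin^2\theta>4\kappa\eta_k$.*

*(b) There is a sequence of $k$-contaminations along which $k$ of these angles tend to $\pi/2$.*

Part (b) is Genschel's construction. Part (a) is uniform in the sizes, directions and responses of the outliers.

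### 3.2 Results for Unknown Regressor Covariance

For a subspace $\mathcal L\subset\mathbf 1^\perp$, let $S_{\mathcal L}$ be the restriction of $P_{\mathcal L}ZZ^\top$ to $\mathcal L$. A *leading $d$-space* of $S_{\mathcal L}$ is a span of orthonormal eigenvectors for its $d$ largest eigenvalues. Define
$$\mathcal C=\mathrm{col}(JX),\qquad\mathcal D=\mathrm{span}\{Je_i:i\in I\},\qquad\mathcal V=\mathcal C+\mathcal D.$$
With estimated moments, SIR solves the eigenproblem with Rayleigh quotient $|Z^\top JXv|^2/|JXv|^2$. Hence the $\lambda_j$ are the eigenvalues of $S_{\mathcal C}$, and $JX\hat{\mathcal B}_d$ is a leading $d$-space. The eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $S_{\mathcal V}$ are the SIR eigenvalues obtained after adding one dummy regressor for each $i\in I$.

**Theorem 2.** *Let $\mu$ and $\Sigma$ be estimated, and consider contaminations that keep the responses. In (a) and (b), fix $I$ and suppose that the points $\mathbf x_i$, $i\notin I$, lie in no affine hyperplane.*

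*(a) The closure of the set of attainable eigenvalue sequences consists of all $\lambda'_1\ge\dots\ge\lambda'_p$ with $\nu_{j+k}\le\lambda'_j\le\nu_j$ for every $j$.*

*(b) Let $\mathbf x'_i=t_i\tilde\beta_i+O(1)$, $i\in I$, where the $t_i\to\infty$ at arbitrary rates and the $\tilde\beta_i$ form a basis of a subspace $\tilde{\mathcal B}$. Then the $\lambda'_j$ converge to the eigenvalues of $S_{\mathcal C_\infty}$, where*
$$\mathcal C_\infty=\mathcal D+JX\tilde{\mathcal B}^\perp.$$
*If every leading $d$-space of $S_{\mathcal C_\infty}$ meets $\mathcal D$ only in $0$, then every limit point of $\hat{\mathcal B}'_d$ is contained in $\tilde{\mathcal B}^\perp$.*

*(c) Let $v_1,\dots,v_p$ be any basis of $\mathbb R^p$, and let $\tau_1\ge\dots\ge\tau_p\ge0$, with at most $H-1$ of them nonzero. If $k=H+\max\{\lfloor\tau_1\rfloor,2p\}\le n$, then some $k$-contamination has directions proportional to the $v_j$ and eigenvalues $\tau_j/n$.*

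Part (b) gives the eigenvalue limits missing from Genschel's Theorem 2, and allows several outliers in one slice. In the limit, SIR discards the regressors in the directions of contamination and uses the dummy variables in their place.

**Theorem 3.** *Let $\mu$ and $\Sigma$ be estimated, let $1\le k\le m$, and assume (3). Then conclusion (a) of Theorem 1 holds. Conclusion (b) holds for all such $X$ outside a Lebesgue null subset of $\mathbb R^{n\times p}$, which does not depend on the responses.*

## 4 Worst Case Data Contamination and Breakdown Points

### 4.1 A Metric on Subspaces and the Breakdown Number

We use Genschel's definition. Let $\mathbb F(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|_F$, and let the maximum bias $\mathrm{MB}(k)$ be the supremum of $\mathbb F(\hat{\mathcal B},\hat{\mathcal B}')$ over all $k$-contaminations. The *breakdown number* $k^*$ is the smallest $k$ for which $\mathrm{MB}(k)$ takes its largest possible value. That value is $\sqrt{2m}$ if $K$ is known and $\sqrt p$ if $K$ is estimated. The breakdown point is $k^*/n$.

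For two $K$-dimensional subspaces, $\mathbb F^2=2\sum_j\sin^2\theta_j$, and at most $m$ principal angles are nonzero. Theorems 1 and 3 therefore give the following.

**Corollary 1.** *Let $K$ be known and assume (3) for $k=m$. If the covariance is estimated, exclude the null sets of Theorem 3. Then*
$$2k\le\mathrm{MB}(k)^2\le2k+8(m-k)\kappa\eta_k,\qquad1\le k\le m,$$
*and $k^*=\min\{K,p-K\}$.*

For an estimated dimension we let $n\to\infty$ with $p$ and $H$ fixed, under two conditions.

**Condition (C).** The observations are i.i.d., $Y$ is continuous, $\Sigma$ is positive definite, and $\hat\pi_h\to\pi_h>0$. Moreover,
$$\hat\Sigma=\Sigma+O_P(n^{-1/2}),\qquad n^{-1/2}Z^\top(X-\mathbf 1\mu^\top)=M+O_P(n^{-1/2}),$$
where $M$ has rank $K$ and rows $\sqrt{\pi_h}(\mu_h-\mu)^\top$, the $\mu_h$ being the population slice means.

This is the usual root-$n$ consistency of SIR for its target $\mathcal B=\Sigma^{-1}\mathrm{col}(M^\top)$. It implies that (3) holds with probability tending to one for each fixed $k$; see Section 7.5.

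**Condition (L).** We have $H\ge\max\{K,q\}+2$. The level $\alpha=\alpha_n$ satisfies $\log(1/\alpha_n)=o(n)$ and $\alpha_n\le\alpha_0$, where $\alpha_0$ is a fixed level at which $c_q$ exceeds its degrees of freedom $K(H-q-1)$.

Conventional fixed levels are allowed. The bound on $H$ gives the tests of $d=K$ and $d=q$ positive degrees of freedom. Some such bound is needed, since $\hat K'\le H$ makes breakdown impossible when $q>H$.

An assertion holds *with high probability* if the probability that $\hat K=K$ and the assertion fails tends to zero. If $\alpha_n\to0$, then $P(\hat K=K)\to1$, because $n\lambda_{K+1}=O_P(1)$, $c_K\to\infty$, $c_0=o(n)$, and $\lambda_K$ has a positive limit.

### 4.2 Results with Known Regressor Covariance

Let $H_*$ be the number of slices with $\mu_h\ne\mu$. Since $\sum_h\pi_h(\mu_h-\mu)=0$ and $M$ has rank $K$, we have $H_*\ge K+1$.

**Theorem 4.** *Let $\mu$ and $\Sigma$ be known, let $K$ be estimated by (1), and assume (C) and (L). With high probability $H_*\le k^*\le H$, so $k^*=H$ if every $\mu_h$ differs from $\mu$. If $\alpha_n\to0$, then with high probability $k^*=\max\{H_*,p-K\}$.*

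Creating $p-K$ large eigenvalues is not enough, because the test would still detect the true directions. The outliers must also erase the signal from every informative slice. In particular $k^*>\min\{K,p-K\}$, contrary to the part of Genschel's Corollary 4.1 that concerns unknown $K$. Her Theorem 3(b) is not contradicted, since the level there may depend on the sample.

### 4.3 Results with Unknown Regressor Covariance

Here the answer depends on
$$s=p-\dim(\mathcal B+\Sigma\mathcal B).$$
Since $\ker M=(\Sigma\mathcal B)^\perp$, the space $M\mathcal B^\perp$ has dimension $q-s$. Thus $s$ counts the directions in $\mathcal B^\perp$ that carry no signal. The outliers have to make these directions significant.

To express the cost of doing so, let $\mathcal G\subset\mathbb R^H$ be the orthogonal complement of $(\sqrt{\pi_h})_h$. It contains $\mathrm{col}(M)$. For a probability vector $w$, put
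$$A(w)=P_{\mathcal G}\,\mathrm{diag}\big(\sqrt{w_h/\pi_h}\big).$$
Call an $H\times p$ matrix $G=(g_1,\dots,g_p)$ *admissible* if its columns are orthogonal, $|g_1|\ge\dots\ge|g_p|$, and
$$G=A(w)U+MW\tag{4}$$
for some $w$, some $U\in\mathbb R^{H\times p}$ with $\|U\|\le1$, and some $W\in\mathbb R^{p\times p}$ whose first $q$ columns lie in $\mathcal B^\perp$. The vector $w$ will be the distribution of the outliers over the slices. Define
$$\gamma=\sup\Big\{\sum_{j=q}^p|g_j|^2:\ G\text{ admissible}\Big\}.$$

**Theorem 5.** *Let $\mu$, $\Sigma$ and $K$ be estimated, and assume (C) and (L).*

*(a) With high probability, $K\le k^*\le H+\max\{c_0,2p\}$.*

*(b) If $s=0$, then $k^*=K$ with high probability.*

*(c) If $s\ge1$ and $\alpha_n\to0$, then*
$$\frac{k^*}{2\log(1/\alpha_n)}\longrightarrow\frac1\gamma\quad\text{in probability}.$$

Case (b) requires $p\le2K$, and in that case lowering the level within (L) gives no protection. We have $s\ge1$ whenever $p>2K$ or $\Sigma=I_p$. For many equal slices, the next result gives $\gamma$ in closed form up to a relative error of order $1/H$.

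**Proposition 1.** *Let $s\ge1$ and $H\ge\max\{K,q\}+2$, and put*
$$\varphi=\max\Big\{\frac{K+1-q+s}{s},\ \frac{K+1}{q}\Big\}.$$
*Then $1\le\gamma\le\varphi\,(1/\min_h\pi_h-1)$. If all $\pi_h=1/H$, then*
$$\varphi\,\{H-q(K+1)\}\le\gamma\le\varphi\,(H-1).$$

## 5 Illustration

We apply the results to the two models in Genschel's simulation study, where $\mathbb X\sim N(0,I_4)$. No new simulations are reported.

### 5.1 Breakdown Numbers

In her Model 1, $Y=X_1+\dots+X_4$ and $K=1$. Take ten equal slices and large $n$. If $K$ is known, one outlier causes breakdown. If $\Sigma$ is known and $K$ is estimated, exactly ten are needed, since no slice mean vanishes. If both are estimated, then $s=3$ and $\varphi=2/3$, so Theorem 5(c) applies with $8/3\le\gamma\le6$.

### 5.2 Eigenvalues When $\Sigma$ Is Unknown

In her Model 2, $Y$ depends only on $X_1$ and $X_2$. Her Table 5 uses $n=100$ and two outliers, placed in different slices along $e_1$ and $e_2$. We take slices of size ten, as the leading eigenvalue in her Table 3 indicates.

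By Theorem 2(b), the limiting eigenvalues come from $X_3$, $X_4$ and two dummies. The dummies contribute $\mathrm{tr}\,S_{\mathcal D}=1/10+4/49\approx0.1816$ to their sum. After projection onto the 97-dimensional space $\mathbf 1^\perp\cap\mathcal D^\perp$, the columns for $X_3,X_4$ span a uniformly distributed plane. The expected sum is therefore about
$$0.1816+\tfrac2{97}(9-0.1816)\approx0.363.$$
Her simulated eigenvalues sum to $0.361$ and $0.365$ at the two largest outlier magnitudes.

Theorem 2(b) also explains the asymmetry in her Table 6. An outlier along $e_1$ removes the regressor responsible for the large eigenvalue, while an outlier along $e_2$ leaves it in place.

## 6 Conclusions

Under our conditions, with a known dimension each outlier costs SIR one direction. With an estimated dimension, the test changes the breakdown number. More informative slices raise it when $\Sigma$ is known. In the setting of Theorem 5(c), its leading constant instead decreases like $1/H$ for equal slices. In all these cases the breakdown point tends to zero.

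Two cases at a fixed level $\alpha$ are not determined exactly: known $\Sigma$ with $H_*<H$, and estimated $\Sigma$ with $s\ge1$. For them, Theorems 4 and 5(a) give only two-sided bounds, which fix the order $1/n$ of the breakdown point.

## 7 Supplement: Proofs

We use the min–max principle and the Eckart–Young theorem freely. Let $\hat{\mathcal G}$ be the orthogonal complement of $(\sqrt{\hat\pi_h})_h$, so that $Z^\top JZ=P_{\hat{\mathcal G}}$.

### 7.1 Three Lemmas

**Lemma 1.** *If $kH\le n$, every $k$-contamination satisfies $\|(Z'-Z)^\top\Xi\|^2\le2kH\ell_k/n_0$.*

*Proof.* Consider a slice boundary after position $r$. Both before and after contamination, the unreplaced observations below it form an initial segment of the unreplaced observations, of length between $r-k$ and $r$. So at most $k$ of them cross it. Hence $Z'-Z$ has at most $k(H-1)+k$ nonzero rows, each of squared norm at most $2/n_0$. The corresponding rows of $\Xi$ have total squared norm at most $\ell_k$. ∎

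**Lemma 2.** *Let the covariance be estimated, $2kH\le n_0$ and $\ell_k<1/2$. Put $\omega=(1-2\ell_k)^{-1/2}$ and $\zeta=\sqrt{k/n_0}$. For $a\in\mathcal C$ and $\delta\in\mathcal D$,*
$$|a^\top\delta|\le\sqrt{2\ell_k}\,|a||\delta|,\qquad\max\{|a|,|\delta|\}\le\omega|a+\delta|,$$
$$|Z'^\top\delta|\le\zeta|\delta|,\qquad|(Z'-Z)^\top a|\le\sqrt{\ell_k}\,|a|.$$

*Proof.* Write $\delta=Jb$ with $b$ supported on $I$. Then
$$|\delta|^2=|b|^2-(\mathbf 1^\top b)^2/n\ge(1-k/n)|b|^2\ge|b|^2/2.\tag{5}$$
The columns of $\Xi$ are an orthonormal basis of $\mathcal C$, so $|a^\top\delta|=|a^\top b|\le\sqrt{\ell_k}|a||b|$. This gives the first inequality, and completing the square gives the second. Since $\mathbf 1\in\mathrm{col}(Z')$ and $\zeta\le1$,
$$|Z'^\top\delta|^2=|Z'^\top b|^2-(\mathbf 1^\top b)^2/n\le\zeta^2|b|^2-(\mathbf 1^\top b)^2/n\le\zeta^2|\delta|^2.$$
The last inequality follows from Lemma 1. ∎

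**Lemma 3.** *Let the covariance be estimated and $|I|\ge H+2p$. Let $f_j=J(Xv_j+b_j)$, $j=1,\dots,p$, where the $v_j$ form a basis of $\mathbb R^p$ and the $b_j$ are supported on $I$. Suppose that the $Z^\top f_j$ are mutually orthogonal and that the Gram matrix $\Gamma$ of the $f_j$ has $\|\Gamma\|\le1$. Then some contamination on $I$ that keeps the responses has directions proportional to the $v_j$, with eigenvalues $|Z^\top f_j|^2$.*

*Proof.* The vectors supported on $I$, annihilated by $Z^\top$ and orthogonal to all $f_j$ form a subspace of $\mathbf 1^\perp$ of dimension at least $p$. Choose $z_1,\dots,z_p$ in it with Gram matrix $I_p-\Gamma$, and define $X'$ by $X'v_j=Xv_j+b_j+z_j$. Only rows in $I$ change. The vectors $JX'v_j=f_j+z_j$ are orthonormal, and their images under $Z^\top$ are the orthogonal vectors $Z^\top f_j$. They are therefore eigenvectors with the stated eigenvalues. ∎

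### 7.2 Proof of Theorem 1

(a) Write $\sigma=\sqrt{\lambda_K}$, $\eta=\eta_k$, $N=\Xi^\top Z$ and $N'=\Xi'^\top Z'$. Let $N_K$ be the best rank $K$ approximation of $N$. By Lemma 1,
$$N'=N_K+\Delta+R,\qquad\|\Delta\|\le\sqrt{\lambda_{K+1}}+\sqrt{\ell_k}\le\eta\sigma,$$
where $R=(\Xi'-\Xi)^\top Z'$ has rank at most $k$. Let $\mathcal U$ and $\mathcal U'$ be the leading $K$-dimensional left singular spaces of $N$ and $N'$. Put $t=\sqrt{\lambda'_K}$.

Suppose $t>\sigma\sqrt\eta$. For $u\in\mathcal U^\perp\cap\ker R^\top$,
$$t|P_{\mathcal U'}u|\le|N'^\top u|=|\Delta^\top u|\le\eta\sigma|u|.$$
So $\mathrm{dist}(u,\mathcal U'^\perp)\le\sqrt\eta|u|$ on a subspace of codimension at most $k$ in $\mathcal U^\perp$.

Suppose instead $t\le\sigma\sqrt\eta$. For $g\in\mathrm{col}(N_K^\top)\cap\ker R$, put $u=N_Kg=N'g-\Delta g$. Then $|g|\le|u|/\sigma$, and
$$\mathrm{dist}(u,\mathcal U')\le(t+\eta\sigma)|g|\le2\sqrt\eta|u|.$$
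These $u$ form a subspace of codimension at most $k$ in $\mathcal U$.

Now $\hat{\mathcal B}_K=\Sigma^{-1/2}\mathcal U$ and $\hat{\mathcal B}_K^\perp=\Sigma^{1/2}\mathcal U^\perp$, and likewise with primes. The maps $\Sigma^{\pm1/2}$ increase relative distances by at most the factor $\sqrt\kappa$. Let $P,P'$ project onto $\hat{\mathcal B}_K,\hat{\mathcal B}'_K$. By min–max, one of $P'(I_p-P)$ and $(I_p-P')P$ has at most $k$ singular values above $2\sqrt{\kappa\eta}$. The nonzero singular values of either matrix are the sines of the nonzero principal angles.

(b) Since $\lambda_K>0$, we have $k\le K\le H$. Choose independent $v_1,\dots,v_k\in\hat{\mathcal B}_K^\perp$. Change one regressor vector in each of $k$ slices so that their means become $\mu+t\Sigma v_h$. As $t\to\infty$, $N'/t$ converges to a matrix with column space $\Sigma^{1/2}\mathrm{span}\{v_h\}$. Hence $\hat{\mathcal B}'_k\to\mathrm{span}\{v_h\}$. ∎

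### 7.3 Proof of Theorem 2

In (a) and (b), if $JXv\in\mathcal D$ then $Xv$ is constant off $I$, so $v=0$. Thus $\mathcal V=\mathcal C\oplus\mathcal D$ has dimension $p+k$. Define the linear map
$$\rho:\mathcal V\to\mathbb R^p,\qquad\rho(JXv+\delta)=v\quad(\delta\in\mathcal D).$$
As the replaced rows vary, $v\mapsto J(X'-X)v$ ranges over all linear maps into $\mathcal D$. So $\mathcal C'=\mathrm{col}(JX')$ ranges over all complements of $\mathcal D$ in $\mathcal V$. Also $\rho(JX'v)=v$, so $\hat{\mathcal B}'_d$ is the image under $\rho$ of a leading $d$-space of $S_{\mathcal C'}$.

(a) The complements of $\mathcal D$ are dense in the compact set of $p$-dimensional subspaces of $\mathcal V$, and the eigenvalues depend continuously on the subspace. The claim follows from the theorem of Fan and Pall (1957): a real symmetric operator with eigenvalues $\nu_1\ge\dots\ge\nu_{p+k}$ has a $p$-dimensional compression with eigenvalues $\lambda'_1\ge\dots\ge\lambda'_p$ if and only if $\nu_{j+k}\le\lambda'_j\le\nu_j$ for all $j$.

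(b) Choose $u_i$ with $\tilde\beta_j^\top u_i$ equal to 1 for $j=i$ and to 0 otherwise. Then $JX'u_i/t_i\to Je_i$. For $v\in\tilde{\mathcal B}^\perp$, the vector $b=(X'-X)v$ is bounded and supported on $I$, so
$$JX'v-\sum_{i\in I}b_i\,JX'u_i/t_i\to JXv.$$
Thus $\mathcal C'\to\mathcal C_\infty$, both having dimension $p$, and the eigenvalues converge. Every limit point $\mathcal E$ of leading $d$-spaces of $S_{\mathcal C'}$ is a leading $d$-space of $S_{\mathcal C_\infty}$. If $\mathcal E\cap\mathcal D=\{0\}$, then $\rho$ is injective on $\mathcal E$. Along the corresponding subsequence, $\hat{\mathcal B}'_d\to\rho(\mathcal E)\subset\tilde{\mathcal B}^\perp$.

(c) Choose $I$ of size $k$ with $k_h\ge\lfloor\hat\pi_h\tau_1\rfloor+1$ members in slice $h$. For $g\in\hat{\mathcal G}$, let $b(g)$ equal $\sqrt{n_h}\,g_h/k_h$ on these members and 0 off $I$. Then
$$\mathbf 1^\top b(g)=0,\qquad Z^\top b(g)=g,\qquad|b(g)|^2\le\max_h(n_h/k_h)\,|g|^2.$$
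Take orthogonal $g^{(1)},\dots,g^{(p)}\in\hat{\mathcal G}$ with $|g^{(j)}|^2=\tau_j/n$, and put
$$f_j=\varepsilon JXv_j+b\big(g^{(j)}-\varepsilon Z^\top JXv_j\big).$$
Then $Z^\top f_j=g^{(j)}$. At $\varepsilon=0$ the Gram matrix has norm at most $\max_h\hat\pi_h\tau_1/k_h<1$. Lemma 3 therefore applies for small $\varepsilon>0$. ∎

### 7.4 Proof of Theorem 3

*The bound on the angles.* Write $\sigma=\sqrt{\lambda_K}\le1$, $\eta=\eta_k<1/4$ and $\ell=\ell_k$. Then $\sqrt\ell\le\eta$, so Lemma 2 applies with $\omega^2\le8/7$. Put $\mathcal E=JX\hat{\mathcal B}_K$.

If $a=JXv\perp\mathcal E$, then $JX'v=a+\delta$ with $\delta\in\mathcal D$, and
$$|Z'^\top(a+\delta)|\le(\sqrt{\lambda_{K+1}}+\sqrt\ell)|a|+\zeta|\delta|\le\omega\eta\sigma|a+\delta|.$$
These vectors form a subspace of codimension $K$ in $\mathcal C'$. Hence
$$\sqrt{\lambda'_{K+1}}\le\omega\eta\sigma.\tag{6}$$

The space $\mathcal W=\{v\in\hat{\mathcal B}_K:X'v=Xv\}$ has dimension at least $K-k$. Take $v\in\mathcal W$ such that $f=JXv$ has norm 1. Since $f\in\mathcal E$, we can write $f=P_{\mathcal C}Zg$ with $|g|\le1/\sigma$. Put $r=Z'g-f$. For $a\in\mathcal C$ and $\delta\in\mathcal D$, Lemma 2 gives
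$$|r^\top a|=|g^\top(Z'-Z)^\top a|\le\sqrt\ell\,|a|/\sigma,\qquad|r^\top\delta|\le(\zeta/\sigma+\sqrt{2\ell})|\delta|.$$
Therefore $|P_{\mathcal V}r|\le(1+\sqrt2)\omega\eta$.

Because $f\in\mathcal C'\subset\mathcal V$, we have $f=P_{\mathcal C'}Z'g-P_{\mathcal C'}r$. For any $d<p$, the first term is within $\sqrt{\lambda'_{d+1}}/\sigma$ of $JX'\hat{\mathcal B}'_d$. So some $v'\in\hat{\mathcal B}'_d$ satisfies
$$|JX'(v-v')|\le\sqrt{\lambda'_{d+1}}/\sigma+(1+\sqrt2)\omega\eta.$$
Also $|v-v'|/|v|\le\sqrt\kappa\,|JX(v-v')|\le\sqrt\kappa\,\omega|JX'(v-v')|$. Thus, for all $v\in\mathcal W$,
$$\mathrm{dist}(v,\hat{\mathcal B}'_d)\le\sqrt\kappa\,\omega\Big\{\sqrt{\lambda'_{d+1}/\lambda_K}+(1+\sqrt2)\omega\eta\Big\}|v|.\tag{7}$$
For $d=K$, (6) bounds the coefficient of $|v|$ by $(2+\sqrt2)\omega^2\sqrt\kappa\,\eta\le4\sqrt\kappa\,\eta$. Its square is at most $4\kappa\eta$, and min–max proves conclusion (a).

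*Attainment.* Take $I$ inside the first slice, keep the responses, and put $\delta_0=J\sum_{i\in I}e_i$. The orthogonal complement $\mathcal D_0$ of $\delta_0$ in $\mathcal D$ consists of the vectors supported on $I$ with sum zero. Hence $Z^\top\mathcal D_0=\{0\}$.

For a $p\times(p-k)$ matrix $L$, let $\mathcal L=\mathcal D+\mathrm{col}(JXL)$ and $S=S_{\mathcal L}$. Consider the property
$$\dim\mathcal L=p\quad\text{and}\quad\delta_0,S\delta_0,\dots,S^K\delta_0\text{ are linearly independent}.\tag{8}$$
Using Gram determinants and clearing the denominator of $P_{\mathcal L}$, we see that (8) is the nonvanishing of a polynomial in $(X,L)$. We show that this polynomial is not identically zero.

Since $\lambda_K>0$, we have $K\le H-1$. Since $kHp/n\le\ell<1/16$, we have $n\ge p+H$. Choose orthonormal $g_1,\dots,g_K\in\hat{\mathcal G}$ with $g_1$ proportional to $Z^\top\delta_0\ne0$, and put $g_j=0$ for $j>K$. Every slice has an unreplaced member, so $Z^\top$ maps $\mathcal O=\mathbf 1^\perp\cap\mathcal D^\perp$ onto $\hat{\mathcal G}$. Its kernel there has dimension $n-k-H\ge p-k$. Take preimages orthogonal to this kernel and add suitable kernel vectors. For small $\varepsilon>0$ this gives orthonormal $z_1,\dots,z_{p-k}\in\mathcal O$ with
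$$Z^\top z_j=\varepsilon(g_j+g_{j+1}).$$
Choose $(X,L)$ so that $XL$ has these columns. On the span of $\delta_0/|\delta_0|,z_1,\dots,z_{p-k}$, the matrix of $S$ is tridiagonal. Its first $K$ off-diagonal entries are nonzero, where we use $K\le p-k$. This proves (8) for one pair $(X,L)$.

It follows that, for almost every $X$, (8) holds for a dense set of $L$. There are finitely many slicings, so one null set serves for all responses.

Under (8), $S$ has at least $K+1$ distinct eigenvalues, so its $K$th eigenvalue is positive. Every leading $K$-space is then orthogonal to $\mathcal D_0$. Being invariant of dimension $K$, it cannot contain $\delta_0$. Hence it meets $\mathcal D$ only in 0. By Theorem 2(b) with $\tilde{\mathcal B}=\mathrm{col}(L)^\perp$, the estimate $\hat{\mathcal B}'_K$ becomes orthogonal to $\tilde{\mathcal B}$. Finally, let $\tilde{\mathcal B}$ approach a $k$-dimensional subspace of $\hat{\mathcal B}_K$ and take a diagonal sequence. ∎

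### 7.5 Preparation for an Estimated Dimension

Suppose $\hat K=K$. Applying the bound $\mathbb F^2\le\dim\mathcal S+\dim\mathcal S'$ to the estimates and to their complements gives
$$\mathbb F(\hat{\mathcal B},\hat{\mathcal B}')^2\le\min\{K+\hat K',\,2p-K-\hat K'\}.$$
This is at most $p-1$ unless $\hat K'=q$. If $\hat K'=q$, the squared distance is $p-2\,\mathrm{tr}(P_{\hat{\mathcal B}}P_{\hat{\mathcal B}'})$. Therefore
$$k^*\le k\iff\text{some sequence of }k\text{-contaminations has }\hat K'=q\text{ and }\hat{\mathcal B}'\to\hat{\mathcal B}^\perp.\tag{9}$$

Under (C), $\hat M=n^{-1/2}Z^\top JX$ equals $M+O_P(n^{-1/2})$. By standard perturbation bounds for singular values and subspaces (Stewart and Sun, 1990), $\lambda_K$ has a positive limit, $\lambda_{K+1}=O_P(1/n)$, and $P_{\hat{\mathcal B}_K}=P_{\mathcal B}+O_P(n^{-1/2})$.

Moreover, $\ell_k\to0$ in probability whenever $k=o(n)$. Indeed, for any $T>0$, the $kH$ largest values of $|\mathbf x_i-\mu|^2/n$ sum to at most
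$$kHT/n+n^{-1}\sum_i|\mathbf x_i-\mu|^2\,1\{|\mathbf x_i-\mu|^2>T\},$$
and the second term has small expectation for large $T$.

Under (L), $c_0=o(n)$. If $\alpha_n\to0$, then $c_d\sim2\log(1/\alpha_n)$ for all $d\le q$.

Below we restrict attention to events of probability arbitrarily close to one on which these $O_P$ and $o_P$ terms obey deterministic bounds, and intersect them with $\{\hat K=K\}$. We then argue deterministically. Error terms are uniform over contaminations.

### 7.6 Proof of Theorem 4

Let $v_1,\dots,v_q$ be a basis of $\hat{\mathcal B}^\perp$. With one replacement per slice, move $q$ slice means to $\mu+t\Sigma v_j$ and all others to $\mu$. For large $t$ this gives $\hat K'=q$ and $\hat{\mathcal B}'=\hat{\mathcal B}^\perp$. So $k^*\le H$.

Let $k<H_*$ and $\hat K'=q$. Some slice $h$ of the contaminated sample has $\mu_h\ne\mu$ and contains no replaced point. By Lemma 1, column $h$ of $N'=\Xi'^\top Z'$ is
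$$\sqrt{\pi_h}\,\Sigma^{-1/2}(\mu_h-\mu)+o(1).$$
Its distance from the leading $q$-dimensional left singular space of $N'$ is at most $\sqrt{\lambda'_{q+1}}\le\sqrt{c_q/n}=o(1)$. So the nonzero vector $\Sigma^{-1}(\mu_h-\mu)\in\mathcal B$ is within $o(1)$ of $\hat{\mathcal B}'$. For large $n$ this rules out the sequence in (9), and $k^*\ge H_*$. For any fixed $k$, the same argument shows that a sequence as in (9) eventually has a replaced point in every slice with $\mu_h\ne\mu$.

Now let $\alpha_n\to0$ and $k<q$. Along a sequence as in (9), the slices without a replaced point eventually all have $\mu_h=\mu$. By (C) and Lemma 1, their columns in $N'$ are $O(n^{-1/2})$. Fewer than $q$ other columns remain, so $n\sum_{j\ge q}\lambda'_j=O(1)<c_{q-1}$. This contradicts $\hat K'=q$. Hence $k^*\ge q$.

Conversely, apply the first construction to only $\max\{H_*,q\}$ slices, including all those with $\mu_h\ne\mu$. The untouched columns give $n\sum_{j>q}\lambda'_j=O(1)<c_q$, uniformly in $t$. As $t\to\infty$, we have $\lambda'_q\to\infty$ and $\hat{\mathcal B}'_q\to\hat{\mathcal B}^\perp$. Now (9) applies. ∎

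### 7.7 Proof of Proposition 1

Since $A(\pi)=P_{\mathcal G}$, a matrix with $q$ orthonormal columns in $\mathcal G$, followed by zero columns, is admissible. So $\gamma\ge1$.

Put $\Lambda=1/\min_h\pi_h-1$. In (4),
$$\|A(w)U\|_F^2\le\|A(w)\|_F^2=\sum_hw_h(1/\pi_h-1)\le\Lambda.$$
The matrix $MW$ has rank at most $K$, and its first $q$ columns have rank at most $q-s$. The Eckart–Young theorem gives
$$s|g_q|^2\le\Lambda,\qquad\sum_{j>K}|g_j|^2\le\Lambda.\tag{10}$$
If $q\le K+1$, then $\sum_{j\ge q}|g_j|^2\le(K+1-q)\Lambda/s+\Lambda$. If $q>K+1$, this sum consists of the $K+1$ smallest of the $q$ terms in the second inequality, so it is at most $(K+1)\Lambda/q$. Thus $\gamma\le\varphi\Lambda$.

For equal slices we may assume $H>q(K+1)$. Let $Q$ project onto $\mathcal G\cap\mathrm{col}(M)^\perp$, so that $\mathrm{tr}(I_H-Q)=K+1$. For $r\in\{s,q\}$, let $w$ be uniform on $r$ slices with the smallest diagonal entries of $I_H-Q$. For $u$ supported on these slices,
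$$|QA(w)u|^2=\frac Hr|Qu|^2\ge\frac Hr\Big(1-\frac{r(K+1)}H\Big)|u|^2\ge\tau|u|^2,\qquad\tau=\frac{H-q(K+1)}r.$$
Hence $\mathrm{col}\,A(w)+\mathrm{col}(M)$ has dimension $r+K$, and its subspace $\mathrm{col}\,A(w)+M\mathcal B^\perp$ has dimension $r+q-s\ge q$.

Choose an orthogonal basis of the larger space, with all lengths $\sqrt\tau$ and the first $q$ vectors in the smaller space. Append zero columns to obtain $G$. It has the form (4) with the columns of $U$ supported on the chosen slices. For every $z$ we have $\tau|Uz|^2\le|QGz|^2\le\tau|z|^2$, so $\|U\|\le1$. Therefore $\gamma\ge(K+r-q+1)\tau$, and maximizing over $r\in\{s,q\}$ finishes the proof. ∎

### 7.8 Proof of Theorem 5

**(a)** If $k<K$ and $\hat K'=q$, then $\lambda'_{q+1}\le c_q/n=o(1)$. By (7) with $d=q$, some unit vector of $\hat{\mathcal B}$ is within $o(1)$ of $\hat{\mathcal B}'$. So (9) gives $k^*\ge K$.

For the upper bound, use Theorem 2(c) with $v_1,\dots,v_q$ spanning $\hat{\mathcal B}^\perp$. Take $\tau_1=\dots=\tau_q$ strictly between $c_0$ and $\lfloor c_0\rfloor+1$, and the other $\tau_j$ equal to zero.

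**(b)** If $s=0$, then $M$ is injective on $\mathcal B^\perp$. Hence $|Z^\top f|^2\ge\epsilon|f|^2$ on the $q$-dimensional space $\mathcal N=JX\hat{\mathcal B}^\perp$, for a constant $\epsilon>0$. Let $Q$ project onto the orthogonal complement of $Z^\top\mathcal N$ in $\hat{\mathcal G}$. Then
$$\sum_{i=1}^n|QZ^\top Je_i|^2=\mathrm{tr}\,Q=H-q-1.$$
Let $I$ index the $K$ smallest terms. Send these observations to infinity along a basis of $\hat{\mathcal B}$. In Theorem 2(b) we then have $\mathcal C_\infty=\mathcal D+\mathcal N$. Denote the limiting eigenvalues by $\lambda^\infty_j$.

By min–max, $n\lambda_q^\infty\ge n\epsilon>c_0$. By Lemma 2, an orthonormal basis of $\mathcal N$ together with the $Je_i$, $i\in I$, has Gram matrix $I_p+o(1)$. Since $QZ^\top$ vanishes on $\mathcal N$ and $P_{\hat{\mathcal G}}-Q$ has rank $q$,
$$n\sum_{j>q}\lambda_j^\infty\le n\|QZ^\top P_{\mathcal C_\infty}\|_F^2\le(1+o(1))\,n\sum_{i\in I}|QZ^\top Je_i|^2\le(1+o(1))K(H-q-1).$$
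By (L), the right side is below $c_q$ for large $n$. So $\hat K'=q$ once the outliers are large enough.

The Rayleigh quotient is at least $\epsilon$ on a leading $q$-space of $S_{\mathcal C_\infty}$, and at most $K/n_0<\epsilon$ on $\mathcal D$. These spaces therefore meet only in 0. Theorem 2(b) gives $\hat{\mathcal B}'\to\hat{\mathcal B}^\perp$, so $k^*\le K$.

**(c)** Fix $t>0$ and put $k=\lfloor2t\log(1/\alpha_n)\rfloor$. Then $k\to\infty$, $k=o(n)$, and $c_d/k\to1/t$ for $d\le q$. It suffices to show that, for large $n$, $k^*>k$ if $t<1/\gamma$ and $k^*\le k$ if $t>1/\gamma$.

We first record an identity. Suppose that slice $h$ of the contaminated sample contains $k_h$ replaced points. Put $\hat w_h=k_h/k$ and
$$\hat A=P_{\hat{\mathcal G}}\,\mathrm{diag}\big(\sqrt{\hat w_h/\hat\pi_h}\big)=A(\hat w)+o(1).$$
For $b$ supported on $I$, let $u_h$ be $k_h^{-1/2}$ times the sum of $b$ over slice $h$, with $u_h=0$ if $k_h=0$. The map $b\mapsto u$ is a linear contraction. Since $Z'^\top Je_i=n_h^{-1/2}P_{\hat{\mathcal G}}e_h$ for $i$ in slice $h$,
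$$\sqrt{n/k}\;Z'^\top\big(Jb+n^{-1/2}JXv\big)=\hat Au+\sqrt{n/k}\;\tilde Mv,\tag{11}$$
where $\tilde M=n^{-1/2}Z'^\top JX$. By Lemma 1 and (C),
$$\tilde M=M+O(n^{-1/2})+O\big(\sqrt{k\ell_k/n}\big)=M+o\big(\sqrt{k/n}\big).\tag{12}$$

*Lower bound.* Let $t<1/\gamma$, and suppose that for infinitely many $n$ some sample in our events has $k^*\le k$. For each such sample, take a sequence as in (9). Pass to a subsequence on which $I$ and $Z'$ are constant and the orthonormal eigenvectors in $\mathcal C'\subset\mathcal V$ converge, say to $f_1,\dots,f_p$.

Write $f_j=Jb_j+n^{-1/2}JXv_j$ with $b_j$ supported on $I$. By continuity of $\rho$, the vectors $v_1,\dots,v_q$ lie in $\hat{\mathcal B}^\perp$. The vectors $g_j=\sqrt{n/k}\,Z'^\top f_j$ are orthogonal with nonincreasing lengths. Since $d=q-1$ is rejected along the sequence,
$$\sum_{j\ge q}|g_j|^2\ge c_{q-1}/k.\tag{13}$$

Apply Lemma 2 and (5) to linear combinations of the orthonormal $f_j$. This gives $\|(b_1,\dots,b_p)\|\le1+o(1)$ and $v_j=O(1)$. In particular, $v_1,\dots,v_q$ are within $O(n^{-1/2})$ of $\mathcal B^\perp$. By (11) and (12),
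$$(g_1,\dots,g_p)=A(\hat w)U_n+MW_n+o(1),$$
where $\|U_n\|\le1+o(1)$ and the first $q$ columns of $W_n$ lie in $\mathcal B^\perp$.

Shrink the first $q-1$ columns to the length of $g_q$. This preserves the representation and (13). The argument for the first inequality in (10) gives $|g_q|=O(1)$. So all the $g_j$ are now bounded, and hence so is $MW_n$. The columns of $MW_n$ lie in the fixed subspace $\mathrm{col}(M)$, and the first $q$ lie in $M\mathcal B^\perp$. Along a subsequence of $n$, the quantities $\hat w$, $U_n$ and $MW_n$ converge, and the limit of $(g_1,\dots,g_p)$ is admissible. By (13), $\gamma\ge1/t$, a contradiction.

*Upper bound.* Let $t>1/\gamma$, and choose an admissible $G=A(w)U+MW$ with $\sum_{j\ge q}|g_j|^2>1/t$.

We may assume that all $w_h>0$ and $\|U\|<1$. To see this, put $w^\varepsilon=(1-\varepsilon)w+\varepsilon\pi$ and
$$U^\varepsilon=(1-\varepsilon)\,\mathrm{diag}\big(\sqrt{w_h/w^\varepsilon_h}\big)U.$$
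Then $(1-\varepsilon)G=A(w^\varepsilon)U^\varepsilon+(1-\varepsilon)MW$ and $\|U^\varepsilon\|\le\sqrt{1-\varepsilon}$. Since $g_q\ne0$, we may also multiply the last $K$ columns by a common factor in $(0,1)$ so that
$$|g_{q+1}|<|g_q|,\qquad\sum_{j>q}|g_j|^2<\frac1t<\sum_{j\ge q}|g_j|^2.\tag{14}$$

Keep the responses, so that $\tilde M=\hat M$, and choose $I$ with $\hat w\to w$. Choose orthogonal matrices $O_n\to I_H$ that map $\mathcal G$ onto $\hat{\mathcal G}$. Choose invertible matrices $\hat W\to W$ whose first $q$ columns span $\hat{\mathcal B}^\perp$; these are obtained by projecting those columns of $W$ and perturbing slightly.

Since all $w_h>0$, the matrix $\hat A$ has column space $\hat{\mathcal G}$ and a bounded pseudoinverse $\hat A^+$. Put
$$\hat U=U+\hat A^+\big(O_nG-\hat AU-\hat M\hat W\big).$$
Then $\hat U\to U$ and $\hat A\hat U+\hat M\hat W=O_nG$.

Let $b_j$ equal $\hat U_{hj}/\sqrt{k_h}$ on the members of $I$ in slice $h$, and 0 off $I$. Let $v_j$ be $\sqrt{k/n}$ times column $j$ of $\hat W$, and put $f_j=Jb_j+n^{-1/2}JXv_j$. By (11), $Z^\top f_j=\sqrt{k/n}\,O_ng_j$, and these vectors are orthogonal. For large $n$ we also have $k\ge H+2p$ and
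$$\|(f_1,\dots,f_p)\|\le\|\hat U\|+O\big(\sqrt{k/n}\big)<1.$$
Lemma 3 gives a $k$-contamination with directions proportional to the $v_j$ and with $n\lambda'_j=k|g_j|^2$. By (14), for large $n$ the test rejects every $d<q$ and accepts $d=q$. Hence $\hat{\mathcal B}'=\mathrm{span}\{v_1,\dots,v_q\}=\hat{\mathcal B}^\perp$, and $k^*\le k$. ∎
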